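# Quasi-Polynomial Hardness Is Not Enough for Robust Oracle-Aided SNARGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser and Kalai construct privately verifiable succinct non-interactive arguments (SNARGs) and incrementally verifiable computation (IVC) for robust oracle-aided computations in space $S$. They assume that LWE is sub-exponentially hard relative to the oracle, and their reduction has size $2^{O(S)}$. For deterministic polynomial-time computations with a signed oracle, they need only polynomial hardness.

We prove unconditionally that this gap is inherent. For explicit machines with space $S=\Theta(\lambda)$ and $Q$ oracle calls, and for each scheme in the two classes below, we construct an oracle relative to which the scheme accepts a false robust statement. Every quasi-polynomially hard falsifiable assumption remains quasi-polynomially hard relative to this oracle.

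- **Non-deterministic computations.** The result covers every scheme whose proofs are shorter than the witness by a constant factor.
- **Deterministic computations.** For a polynomial parameter $B$ of the machine, the result covers every scheme with proofs of length $o(QS/B)$ and $o(B)$ verifier queries. This trade-off is tight when verification time is unrestricted.

Circuits of size up to $2^{\Omega(S)}$ gain only a polynomial speed-up from the oracle, so the exponential size of the reduction is also necessary. The results hold for non-adaptive soundness, private randomized verification, and public parameters of any polynomial length, and they apply to IVC. We require oracle-free setup, an efficient honest prover and polynomially many verifier queries. The attacker is non-uniform and succeeds for infinitely many security parameters. The oracle need not be efficiently computable.

## 1 Introduction

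An oracle-aided computation consults an outside source, such as a database or a human expert. It is *robust* if reaching a wrong conclusion requires falsifying a sizable fraction of the source's answers. Chen, Kalai and Xi [CKX26] proposed robustness as a way to verify such computations while consulting the source only a few times. Goldwasser and Kalai [GK26] made the verification non-interactive and incremental. For time $T$, space $S$ and robustness $\varepsilon$, their proofs and public parameters have length $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$.

Their reduction computes, for every configuration, how many answers must be falsified in order to reach it. The underlying primitives must therefore withstand circuits of size $2^{O(S)}$. Two neighboring results have no such requirement. The interactive argument of [CKX26] is built from collision-resistant hashing. And if the oracle signs its answers, polynomially hard LWE suffices for deterministic polynomial-time computations [GK26]. This suggests the following question.

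> *Can robust oracle-aided computations be verified non-interactively under polynomial, or even quasi-polynomial, hardness assumptions?*

The barrier of Gentry and Wichs [GW11] does not answer it. That barrier needs a language that is hard in time exponential in the proof length, whereas here the proof may be much longer than $S$. It also concerns adaptive soundness. With non-adaptive soundness and long public parameters, all of NP has SNARGs from polynomially secure indistinguishability obfuscation and one-way functions [SW14].

We show that the answer is negative, even with long proofs, long public parameters and non-adaptive soundness.

### 1.1 Our Results in More Detail

As in [GK26], the oracle is fixed before setup, and setup does not query it. A scheme is based on an assumption if it is sound for every oracle relative to which the assumption holds against non-uniform adversaries. Throughout, the honest prover has polynomial size, the public parameters have polynomial length, and the verifier makes polynomially many queries. The challenger in a falsifiable assumption does not query the oracle, as is the case for LWE.

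**Non-deterministic computations.** Without any assumption, the prover can send its whole witness and the verifier can check $O(\lambda/\varepsilon)$ random oracle calls. For our machine, quasi-polynomial hardness cannot shorten this proof by even one percent.

**Theorem 1 (informal).** *For all constants $\varrho<1$ and $h\ge1$, there are a constant $\varepsilon>0$ and a non-deterministic machine with space $S=\Theta(\lambda)$, with $Q=\Theta(\lambda^h)$ oracle calls, and with witness length $W=\Theta(QS)$, for which the following holds. For every non-interactive argument with proofs of length at most $\varrho W$, there is an oracle $\mathcal O$ such that:*

- *For infinitely many $\lambda$, the fixed input $1^\lambda$ is false and $\varepsilon$-robust, and a polynomial-size adversary makes the verifier accept it with probability at least $0.9$.*
- *Every quasi-polynomially hard falsifiable assumption remains so relative to $\mathcal O$.*
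- *For these $\lambda$, circuits of size between $\lambda$ and $2^{\Omega(S)}$ gain only a polynomial speed-up from $\mathcal O$.*

Since $h$ is arbitrary, the theorem covers every fixed bound $\mathrm{poly}(\lambda,S,\log T,1/\varepsilon)$ on the proof length. The last item matches the size of the reduction in [GK26], up to the constant in the exponent. The formal statement is Theorem 7.

**Deterministic computations.** Here the verifier could rerun the computation itself, so any lower bound must also involve its queries.

**Theorem 2 (informal).** *For all integer constants $h,e\ge1$ and $B=\lambda^e$, there is a deterministic machine with space $S=\Theta(\lambda)$ and $Q=\Theta(\lambda^hB)$ oracle calls for which the following holds. The conclusion of Theorem 1, with constant robustness, applies to every argument with proofs of length $o(QS/B)$ and at most $B/100$ verifier queries.*

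This machine has queries and answers of length $O(\lambda)$. With a signed oracle, it therefore has a fully succinct public SNARG from polynomially hard LWE [GK26]. Thus the signed and robust settings require different levels of hardness, even for the same machine. The formal statement is Theorem 14.

**Short public parameters.** When the public parameters have length $O(S)$, our oracle gives only a polynomial speed-up at every circuit size. Both lower bounds then hold under sub-exponential assumptions as well.

### 1.2 Related Work

**Oracle-aided verification.** Barbara, Chiesa and Guan [BCG24] rule out succinct arguments for general oracle-aided computations, using computations that are not robust. Chiesa, Guan and Yıldız [CGY26] rule out zero knowledge. For robust computations, [GK26] rule out adaptively sound schemes with a deterministic public verifier, few queries, and parameters shorter than the input. Their bound allows proofs of any length. Ours necessarily restricts the proof length, but allows private randomized verifiers, long parameters and non-adaptive soundness. From these works we take the idea of running the honest prover against an imagined oracle.

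**Barriers for SNARGs.** Our proof follows the simulatable-adversary method of [GW11]. Chung, Lin, Mahmoody and Pass [CLMP13] extended such barriers to non-uniform reductions. For non-adaptive soundness, Chen and Jin [CJ26] prove conditional barriers for parameters sublinear in the witness length. These cover updatable SNARGs with uniform reductions, and general SNARGs with reductions that make a bounded number of non-adaptive queries. Our results need none of these restrictions, but they are specific to oracle-aided statements.

**Arguments of proximity.** Kalai and Rothblum [KR15] prove conditional lower bounds for arguments of proximity. Chen, Jin and Wichs [CJW25] show that, with adaptive soundness, proof length times query complexity must be linear in the input length. With non-adaptive soundness they obtain fully succinct arguments from LWE and obfuscation, and they show that such arguments for P imply SNARGs for NP. Our passage to deterministic machines is in the spirit of this implication. Our trade-off holds for a fixed statement and a small-space machine.

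**Techniques.** We use the density-restoring partitions of Göös, Pitassi and Watson [GPW17], and a second-moment comparison of planted and unplanted distributions, as in [MNSZ22]. Our treatment of advice is a form of presampling [Unr07, CDGS18]. We prove the versions that we need.

### 1.3 Paper Organization

Section 2 outlines the proof and Section 3 contains the definitions. Sections 4 and 5 treat non-deterministic and deterministic computations, respectively.

## 2 Technical Overview

Our machine guesses a $\lambda$-bit label for every node of a tree of constant depth. At each leaf it asks the oracle about the labels on the path to that leaf, and it accepts if all answers are 1. The oracle we construct makes this statement robustly false. It also stores a *hint* for every reference string, which is a proof that the verifier is likely to accept.

To show that hints are useless for breaking assumptions, we simulate them. Given a reference string, the simulator labels the tree at random, pretends that all its leaf queries have answer 1, and runs the honest prover. We need a real oracle that looks like this simulation, although every labeling has many leaves with answer 0.

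**What a proof reveals.** A proof shorter than the witness fixes the labels of some set $K$ of leaves and leaves every other leaf label unpredictable. This is an information-theoretic statement, so it accounts for all trapdoors. An observer can find only the queries of the leaves in $K$, and it suffices for the real oracle to answer 1 on those.

We cannot simply set these answers to 1 for each reference string. There are far more reference strings than leaf queries, and the statement could become true.

**Waivers.** Instead, we fix the leaf answers first. At every internal node, a random function of the labels chosen so far *waives* $a$ of the $A$ children. A leaf can have answer 1 only if it lies below a waived edge. In a tree of depth $h$, every labeling therefore has at least $(A-a)^h$ leaves with answer 0. On the other hand, *every* set of fewer than $(a+1)^h$ leaves is covered by some choice of waivers.

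We sample the hint from those honest executions whose waivers happen to cover their own set $K$. A node's waiver takes at most $\lambda/2$ bits to specify, while its label has $\lambda$ bits of entropy. A second-moment calculation shows that this slack makes the conditioning undetectable. The calculation needs no information about how $K$ depends on the labeling.

**Advice.** The oracle is fixed, so a circuit may have facts about it hardwired. We run the circuit many times and record the hints and the nonzero leaf answers that it finds. With this record, the simulator can answer one more run.

**Determinism.** We replace each guessed label by the XOR of $B$ oracle answers. The cheating prover steers a label by altering one of these answers at random. A verifier making far fewer than $B$ queries is unlikely to see any alteration.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. The *size* of a circuit is the length of its description. There are at most $2^{s+1}$ circuits of size at most $s$, and each makes at most $s$ oracle queries, of length at most $s$. Circuits may be randomized.

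### 3.1 Robust Oracle-Aided Machines

We use the model of [GK26], in which the space bound includes the query and answer tapes. A *purported execution* obeys the machine's transition rules but may use arbitrary oracle answers of the prescribed length. A false input is *$\varepsilon$-robust* if, in every accepting purported execution, at least an $\varepsilon$-fraction of the oracle calls have incorrect answers.

Our machines run on the input $1^\lambda$. They make a fixed number of oracle calls and have a unique accepting configuration, reached at a fixed time.

Each query carries its type and a *level* $\lambda$, written in unary. There are three types: *leaf* and *hint* queries have one-bit answers, and *table* queries have $\lambda$-bit answers. An oracle is *finite* if it has finitely many nonzero answers, and its *size* is the length of the list of these query-answer pairs. We write $G+G'$ for the union of two oracles with disjoint supports.

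### 3.2 Non-Interactive Arguments

**Definition 3.** A *candidate argument* for a machine $M$ is a triple $(\mathsf{Gen},\mathcal P,\mathcal V)$ of randomized algorithms with the following properties.

- $\mathsf{Gen}(1^\lambda)$ makes no oracle queries. It outputs a string $\mathsf{crs}$ of polynomial length $\kappa(\lambda)$ and a private key $\mathsf{td}$.
- $\mathcal P^{\mathcal O}$ has polynomial size. Given $\mathsf{crs}$ and a witness, if there is one, it outputs a proof of length $m(\lambda)$.
- $\mathcal V^{\mathcal O}(\mathsf{crs},\mathsf{td},\pi)$ makes at most $q(\lambda)=\mathrm{poly}(\lambda)$ queries. The time bounds of $\mathsf{Gen}$ and $\mathcal V$ are arbitrary functions of $\lambda$.
- **Completeness.** For every polynomial $g$, all large $\lambda$, every finite oracle $G$ of size at most $g(\lambda)$, and every accepting execution of $M^G(1^\lambda)$, the honest proof is accepted with probability at least $0.99$.

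Requiring exact lengths costs one bit of padding. An IVC scheme gives a candidate argument by taking its proof for the accepting configuration, so our lower bounds apply to IVC.

### 3.3 Simulatable Attacks

**Definition 4.** An oracle $\mathcal O$ is *$(s,f)$-simulatable* if, for every oracle circuit $D$ of size at most $s$, there is a stateful, randomized, oracle-free simulator $\mathsf{Sim}$ of total size at most $f$ such that
$$\big|\Pr[D^{\mathcal O}=1]-\Pr[D^{\mathsf{Sim}}=1]\big|\le 1/s .$$

**Definition 5.** A candidate argument for $M$ has an *$(\varepsilon,k)$-simulatable attack* if there are an oracle $\mathcal O$, an infinite set $\mathcal I\subseteq\mathbb N$, a constant $\gamma>0$ and a polynomial-size adversary $\mathsf{Adv}$ such that:

1. For every $\lambda\in\mathcal I$, the input $1^\lambda$ is false and $\varepsilon$-robust for $M^{\mathcal O}$.
2. For every $\lambda\in\mathcal I$, $\mathcal V^{\mathcal O}$ accepts $\mathsf{Adv}^{\mathcal O}(\mathsf{crs})$ with probability at least $0.9$.
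3. $\mathcal O$ is $(s,2^{O(\log^k s)})$-simulatable for all large $s$.
4. $\mathcal O$ is $(s,s^{O(1)})$-simulatable whenever $\lambda\le s\le2^{\gamma\lambda}$ for some $\lambda\in\mathcal I$.

A *falsifiable assumption* is a family of games, indexed by $n$, between an efficient oracle-free challenger and an adversary. The adversary's *advantage* is its winning probability minus a fixed threshold. The assumption is *quasi-polynomially hard* if, for every $g(n)=2^{\mathrm{polylog}(n)}$ and all large $n$, adversaries of size $g(n)$ have advantage less than $1/g(n)$.

**Claim 6.** *Let $\mathcal O$ be as in Definition 5.*

*(a) Every quasi-polynomially hard falsifiable assumption remains so against adversaries with access to $\mathcal O$.*

*(b) Let $s$ be as in item 4, or let $k=1$ and $s$ be large. If an adversary with access to $\mathcal O$ has advantage $2/s$ in a game of total size at most $s$, then some oracle-free adversary of size $s^{O(1)}$ has advantage at least $1/s$.*

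**Proof.** Combine the challenger and the adversary into one circuit $D$ of size at most $s$. Only the adversary queries the oracle, so it can run the simulator for $D$ internally and lose at most $1/s$ in advantage. This proves (b).

For (a), take an adversary with quasi-polynomial size $g$ and advantage $1/g$, and choose a quasi-polynomial $s\ge2g$ that bounds the size of $D$. The resulting oracle-free adversary has advantage at least $1/(2g)$. Its size is $2^{O(\log^ks)}$, which is quasi-polynomial in $n$. ∎

Part (b) applies to any reduction in that size range that invokes $\mathsf{Adv}^{\mathcal O}$, with any pattern of calls and any advice.

There is no conflict with [GK26]. For an assumption with hardness $2^{n^\delta}$, item 3 guarantees only hardness $2^{\Omega(n^{\delta/k})}$ relative to $\mathcal O$. Their scheme must choose its parameters according to the exponent that holds relative to the oracle.

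## 4 Impossibility for Non-Deterministic Computations

Fix a constant $h\ge1$. Consider the tree of depth $h$ and arity $A=\lfloor\lambda/2\rfloor$, whose nodes are the strings in $[A]^{\le h}$. It has $L=A^h$ leaves and $N=(1+o(1))L$ nodes.

A *witness* $w=(v,\tau)$ consists of a *salt* $v\in\{0,1\}^\lambda$ and a label $\tau_u\in\{0,1\}^\lambda$ for every node $u$. Its length is $W=(N+1)\lambda$. The *address* $\mathrm{ad}_w(u)$ consists of $v$, the name $u$, and the labels on the path from the root to $u$, including both ends.

The machine $M_h$ guesses $v$ and traverses the tree depth first. It guesses each label when it enters the node, and stores only the current address. At every leaf it submits the address as a leaf query. It accepts if all $L$ answers are 1. Thus $S=\Theta(\lambda)$, $Q=L$ and $T=\mathrm{poly}(\lambda)$. We write $\mathbf 1_w$ for the finite oracle that answers 1 exactly on the leaf addresses of $w$.

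**Theorem 7.** *Let $\varrho,\varepsilon\in(0,1)$ satisfy $\varrho^{1/h}+\varepsilon^{1/h}<1$, and let $k\ge1$. Every candidate argument for $M_h$ with $\kappa=O(\lambda^k)$ and $m\le\varrho W+1$ has an $(\varepsilon,k)$-simulatable attack.*

### 4.1 The Construction

**Parameters.** Choose constants $\alpha$ and $\zeta\in(0,1/8]$ with
$$\varrho^{1/h}<\alpha<1-\varepsilon^{1/h}\qquad\text{and}\qquad(1-\zeta)\alpha^h>\varrho .$$
Set $a=\lfloor\alpha A\rfloor$, $\theta=2^{-\zeta\lambda}$ and $p=2^{-\lambda/2}$. From now on $\lambda$ is sufficiently large. Since $W=(1+o(1))\lambda L$, we have
$$(A-a)^h\ge\varepsilon L\qquad\text{and}\qquad m+\lambda<(1-\zeta)\lambda(a+1)^h. \tag{1}$$

Until Section 4.3 we work at a single level $\lambda$, with an arbitrary function $P(c,w;\rho)\in\{0,1\}^m$. Its inputs are a string $c\in\{0,1\}^\kappa$, a witness $w$ and coins $\rho$. It will later be the honest prover.

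**Waivers.** A *waiver pattern* $\Gamma$ assigns an $a$-element set $\Gamma_u\subseteq[A]$ to every internal node $u$. It *waives* the leaf $(i_1,\dots,i_h)$ if $i_{j+1}\in\Gamma_{(i_1,\dots,i_j)}$ for some $0\le j<h$. The following fact is folklore.

**Claim 8.** *Every pattern leaves exactly $(A-a)^h$ leaves unwaived. For every set $K$ of fewer than $(a+1)^h$ leaves, some pattern $\Gamma(K)$ waives all of $K$.*

**Proof.** A path to an unwaived leaf has $A-a$ choices at each step, which gives the first statement. We prove the second by induction on $h$. For $h=0$, the set $K$ is empty. For $h\ge1$, at most $a$ children of the root have at least $(a+1)^{h-1}$ members of $K$ in their subtrees. Waive an $a$-element set containing these children, and apply the induction hypothesis to each remaining child. ∎

**Cells.** A *context* consists of $c$, $\rho$, $v$ and the labels of the internal nodes. Given a context, $P$ is a function of the vector $x\in(\{0,1\}^\lambda)^L$ of leaf labels.

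**Claim 9.** *For every context, the leaf vectors can be partitioned into regular and exceptional cells, each with a set $K$ of fewer than $(a+1)^h$ leaves, so that:*

1. *$P$ and $x_K$ are constant on each cell.*
2. *For $x$ uniform in a regular cell and every leaf $\ell\notin K$, the label $x_\ell$ takes each value with probability at most $\theta$.*
3. *A uniform $x$ lies in an exceptional cell with probability at most $2^{-\lambda}$.*

**Proof.** For each $\pi\in\{0,1\}^m$, start with $\Omega=P^{-1}(\pi)$ and repeat the following step while $|\Omega|\ge2^{\lambda L-m-\lambda}$. Choose a maximal set $K$ such that $x_K$ takes some value $y$ on at least a $\theta^{|K|}$-fraction of $\Omega$. Such a set exists because the empty set qualifies. Remove $\{x\in\Omega:x_K=y\}$ from $\Omega$ and declare it a regular cell.

Item 1 is immediate, and item 2 follows from maximality. The cell has at least $\theta^{|K|}2^{\lambda L-m-\lambda}$ elements and at most $2^{\lambda(L-|K|)}$. Hence $(1-\zeta)\lambda|K|\le m+\lambda$, and (1) gives $|K|<(a+1)^h$.

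The remainder of $\Omega$, if nonempty, is an exceptional cell with $K=\emptyset$. The exceptional cells have total measure at most $2^m\cdot2^{-m-\lambda}$. ∎

Fix these partitions. Every triple $(c,w,\rho)$ now has a cell and a set $K$.

**The leaf answers.** For each salt $v$, sample a table $R_v$, indexed by the addresses with salt $v$, from the following product distribution $\mu$. An internal address receives a uniform $a$-element subset of $[A]$. A leaf address receives a bit that equals 1 with probability $p$. Since $\binom Aa\le2^{\lambda/2}$, every possible value of every entry has probability at least $p$.

Let $z$ be an address of the leaf $(i_1,\dots,i_h)$, with salt $v$. It determines the addresses $z_0,\dots,z_{h-1}$ of the leaf's ancestors. Define
$$F(z)=1\iff R_v(z)=1\ \text{ and }\ i_{j+1}\in R_v(z_j)\text{ for some }0\le j<h .$$
For any witness, the entries at its internal addresses form a waiver pattern. By Claim 8 and (1), for every choice of the tables,
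$$\text{every witness has at least $\varepsilon L$ leaf addresses $z$ with }F(z)=0. \tag{2}$$

**The hints.** For each $c$ and $v$, define a *planted distribution* $\nu_{c,v}$ on pairs $(\omega,R_v)$ as follows.

1. Sample $\omega=(\tau,\rho)$ uniformly. Let $w=(v,\tau)$, and let $K$ be the set of $(c,w,\rho)$.
2. Sample $R_v\sim\mu$ and overwrite its entries at the $N$ addresses of $w$. Write $\Gamma(K)_u$ at each internal node $u$. At each leaf $\ell$, write 1 if $\ell\in K$ and 0 otherwise.

Under $\nu_{c,v}$, we have $F(\mathrm{ad}_w(\ell))=1$ if and only if $\ell\in K$.

The actual oracle is sampled in the opposite order. First sample each $R_v$ from $\mu$. Then, independently for each $c$, sample $\omega_{c,v}$ from $\nu_{c,v}$ conditioned on $R_v$, using a fixed value if this conditioning is undefined. Finally, choose an independent uniform salt $v_c$ for each $c$, and set
$$H(c)=P\big(c,(v_c,\tau);\rho\big),\qquad\text{where }(\tau,\rho)=\omega_{c,v_c}.$$

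Write $X_v=(R_v,(\omega_{c,v})_c)$. The *coordinates* $X_v$ and $v_c$ are mutually independent, and we denote their collection by $X$. Evaluating $F$ reads one coordinate $X_v$. Evaluating $H(c)$ reads $v_c$ and then $X_{v_c}$.

**The simulator.** The simulator $\mathsf{Sim}[\beta,\Lambda]$ starts with a partial table $\beta$ of hints and a set $\Lambda$ of leaf addresses. It answers a repeated query as it did before, and a new query as follows.

- On an $F$-query $z$, it answers 1 if and only if $z\in\Lambda$.
- On an $H$-query $c$ in the domain of $\beta$, it returns $\beta(c)$.
- On any other $H$-query $c$, it samples uniform $w$ and $\rho$, adds all leaf addresses of $w$ to $\Lambda$, and returns $P(c,w;\rho)$.

### 4.2 Analysis

**Planting.** We first show that the order of sampling hardly matters.

**Claim 10.** *For all $c$ and $v$, the pair $(\omega_{c,v},R_v)$ is within statistical distance $\theta$ of $\nu_{c,v}$.*

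**Proof.** The two distributions have the same conditional law of $\omega$ given the table. It therefore suffices to compare $\mu$ with the law $\nu$ of the planted table.

Let $E_\omega$ be the event that a table has the $N$ values prescribed by $\omega$. Overwriting entries of a product distribution is the same as conditioning on them, so
$$\frac{\nu(R)}{\mu(R)}=\mathbb E_\omega\left[\frac{\mathbf 1[R\in E_\omega]}{\mu(E_\omega)}\right].$$
For independent uniform $\omega$ and $\omega'$, this gives
$$\mathbb E_{R\sim\mu}\left[\Big(\frac{\nu(R)}{\mu(R)}\Big)^2\right]=\mathbb E_{\omega,\omega'}\left[\frac{\mu(E_\omega\cap E_{\omega'})}{\mu(E_\omega)\,\mu(E_{\omega'})}\right].$$

The ratio on the right is a product over addresses. An address used by only one of $\omega,\omega'$ contributes 1, and a shared address contributes at most $1/p$. The two can share the address of a node $u$ only if $\tau_u=\tau'_u$. These $N$ events are independent, and each has probability $2^{-\lambda}=p^2$. The expectation is therefore at most $(1+p)^N\le1+2Np$. By Cauchy–Schwarz, the statistical distance is at most $\frac12\sqrt{2Np}\le\theta$. ∎

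**Distinguishers without advice.** For a set $U$ of salts, let $\Lambda_U$ be the set of leaf addresses $z$ with salt in $U$ and $F(z)=1$.

**Claim 11.** *Fix the coordinates $X_v$ for $v\in U$ and $v_c$ for $c\in J$, where $v_c\in U$ for all $c\in J$. This determines $\Lambda_U$ and $\beta=H|_J$. Sample the other coordinates as above. If $|U|+s+1\le2^{\lambda/2}$, then every $s$-query algorithm distinguishes $(F,H)$ from $\mathsf{Sim}[\beta,\Lambda_U]$ with advantage at most $5s\theta$.*

**Proof.** We may assume that no query is repeated. In all hybrids, $H$-queries in $J$ are answered using $\beta$, and $F$-queries with salt in $U$ are answered using $\Lambda_U$.

*Hybrid 0* is the real experiment, with each coordinate sampled when it is first read.

*Hybrid 1* handles an $H$-query $c\notin J$ as follows. It samples $v_c$, and aborts if this salt lies in $U$ or was involved in an earlier query. It then samples $(\omega_{c,v_c},R_{v_c})$ from $\nu_{c,v_c}$, and aborts if the cell is exceptional. Absent an abort, the rest of $X_{v_c}$ is never used. By Claims 9 and 10, the distance from Hybrid 0 is at most
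$$s\big((|U|+s)2^{-\lambda}+\theta+2^{-\lambda}\big)\le s(p+\theta).$$

*Hybrid 2* answers an $F$-query with salt outside $U$ by 1 exactly when it equals $\mathrm{ad}_w(\ell)$ for a witness $w$ sampled so far and a leaf $\ell$ in its set $K$. This agrees with Hybrid 1 on all leaf addresses of sampled witnesses. At any other address, the hybrids can differ only if the table bit, as drawn from $\mu$ before overwriting, equals 1. The run of Hybrid 2 is independent of these bits, so the distance is at most $sp$.

*Hybrid 3* answers 1 on all leaf addresses of the witnesses sampled so far. It differs from Hybrid 2 only on a query $\mathrm{ad}_w(\ell)$ with $\ell\notin K$. By item 1 of Claim 9, the run of Hybrid 2 is determined by the algorithm's coins and by the contexts and cells of the sampled witnesses. Conditioned on these, each leaf vector is uniform in its cell, and the cell is regular unless the hybrid has aborted. The sampled salts are distinct, so a query concerns at most one witness and one leaf. By item 2 of Claim 9, the distance is at most $s\theta$.

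Hybrid 3 is identical to $\mathsf{Sim}[\beta,\Lambda_U]$ unless it aborts, which happens with probability at most $sp$. The total distance is at most $s(3p+2\theta)\le5s\theta$. ∎

**Distinguishers with advice.** We now let the distinguisher depend on $X$.

**Claim 12.** *Let $\max\{\lambda,\kappa,m\}\le s\le2^{\zeta\lambda/6}$, and let $\mathcal D$ be a family of at most $2^{s+1}$ algorithms, each making at most $s$ queries. With probability at least $1-5s^{-3}$ over $X$, for every $D\in\mathcal D$ there are $\beta$ and $\Lambda$ with $|\beta|\le2s^{10}$ and $|\Lambda|\le8s^{11}$ such that*
$$\big|\Pr[D^{F,H}=1]-\Pr[D^{\mathsf{Sim}[\beta,\Lambda]}=1]\big|\le1/s .$$

**Proof.** For each $X$, let $D=D_X$ be a member of $\mathcal D$ that maximizes the least error achievable with $\beta$ and $\Lambda$ of these sizes. By Markov's inequality, it suffices to bound the expectation of this error by $5s^{-4}$. Write $\mathrm{acc}(X)=\Pr[D_X^{F,H}=1]$.

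*Step 1: recording the hints.* Let $Z=(D_X,\lfloor s^4\,\mathrm{acc}(X)\rfloor)$, which takes at most $2^{2s}$ values. Run $D_X$ on $X$ a total of $2s^9$ times, with independent coins. Let $T_i$ consist of the coins of run $i$ and the full values of the coordinates that it reads.

Let $\mathbf P$ be the law of $(Z,T_1,T_2,\dots)$. Let $\mathbf Q$ be its law when $Z$ is computed from $X$ but the runs read an independent copy of $X$. By data processing,
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)\le I(Z;X)\le2s .$$
By the chain rule, there is an index $i$ for which the two conditional laws of $T_i$ given $(Z,T_{<i})$ have expected divergence at most $s^{-8}$, where the expectation is under $\mathbf P$. By the inequalities of Pinsker and Jensen, their expected statistical distance is at most $s^{-4}$.

Let $U$ and $J$ index the coordinates $X_v$ and $v_c$ read in $T_{<i}$, and let $\beta=H|_J$. Then $|U|,|J|\le2s^{10}$, and $v_c\in U$ for all $c\in J$. Consider the probability that run $i$ accepts, given $(Z,T_{<i})$.

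- Under $\mathbf P$, it is within $s^{-4}$ of $\mathrm{acc}(X)$, because $Z$ confines $\mathrm{acc}(X)$ to an interval of that length.
- Under $\mathbf Q$, the unread coordinates keep their original distribution. Since $|U|+s+1\le3s^{10}\le2^{\lambda/2}$, Claim 11 applies. The probability is within $5s\theta\le s^{-4}$ of the acceptance probability against $\mathsf{Sim}[\beta,\Lambda_U]$.

Therefore
$$\mathbb E\,\big|\mathrm{acc}(X)-\Pr[D^{\mathsf{Sim}[\beta,\Lambda_U]}=1]\big|\le3s^{-4}. \tag{3}$$

*Step 2: shortening $\Lambda_U$.* The set $\Lambda_U$ may be exponentially large, but $D$ can find few of its elements. Put $b=8s^{11}$. The number of possible triples $(D,\beta,U)$ is at most
$$2^{s+1}\,(2^{2s}+1)^{2s^{10}}\,(2^s+1)^{2s^{10}}\le2^{7s^{11}}.$$

For a fixed triple, run $D$ a total of $bs^4$ times, each time against a fresh copy of $\mathsf{Sim}[\beta,\Lambda_U]$. Decide membership in $\Lambda_U$ by reading the necessary table entries. Use the same coins for all triples, independent of Step 1.

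This process reads at most $8s^{16}$ leaf bits. Each newly read bit equals 1 with probability $p$, conditioned on the past. Since $s^{16}\le2^{\lambda/3}$, the probability that it queries $b$ distinct elements of $\Lambda_U$ is at most $(8s^{16}p)^b\le2^{-b}$. By a union bound, except with probability $2^{-s^{11}}\le s^{-4}$, this happens for no triple. In particular, it does not happen for the triple produced in Step 1.

For that triple, let $\Lambda^j$ be the set of elements of $\Lambda_U$ queried before run $j$. Call run $j$ *bad* if $|\Lambda^j|\ge b$ or if it queries an element of $\Lambda_U\setminus\Lambda^j$. Except with probability $s^{-4}$, fewer than $b$ runs are bad. Hence some fixed run $j$ is bad with probability at most $2s^{-4}$.

Set $\Lambda=\Lambda^j$ if $|\Lambda^j|<b$, and $\Lambda=\emptyset$ otherwise. Unless it is bad, run $j$ coincides with the run against $\mathsf{Sim}[\beta,\Lambda]$ on the same coins. These coins are independent of $(X,D,\beta,U,\Lambda)$. Thus
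$$\mathbb E\,\big|\Pr[D^{\mathsf{Sim}[\beta,\Lambda_U]}=1]-\Pr[D^{\mathsf{Sim}[\beta,\Lambda]}=1]\big|\le2s^{-4}.$$
Together with (3), this proves the claim. ∎

**The cheating prover.** A verifier with access to the hints might recognize the cheating proof. We prevent this with a password $\sigma\in\{0,1\}^\lambda$. Let $H_\sigma$ be the finite oracle that answers the hint query $(\sigma,c,i)$ with the $i$th bit of $H(c)$, and is zero elsewhere. The adversary has $\sigma$ hardwired. It reads $H(\mathsf{crs})$ and outputs it.

**Claim 13.** *Fix a polynomial $t\ge\max\{\lambda,\kappa,m,W\}$. The following holds for all large $\lambda$. Let $G$ be a finite oracle that vanishes on the leaf and hint queries of level $\lambda$. Suppose that $G$ and a circuit for $P$ have size at most $t$, and that for uniform $w$ and $\rho$,*
$$\Pr\big[\mathcal V^{G+\mathbf 1_w}\big(\mathsf{crs},\mathsf{td},P(\mathsf{crs},w;\rho)\big)=1\big]\ge0.98. \tag{4}$$
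*Then, for some $X$ and $\sigma$, the oracle $G'=G+F+H_\sigma$ has these properties:*

1. *$\mathcal V^{G'}$ accepts $H(\mathsf{crs})$ with probability at least $0.9$.*
2. *$G'$ is $(s,s^{O(1)})$-simulatable for all $t\le s\le2^{\zeta\lambda/6}$.*

**Proof.** Sample $X$ and an independent uniform $\sigma$. Consider the algorithm that runs $\mathsf{Gen}$, queries $H(\mathsf{crs})$, and runs $\mathcal V^{G+F}$ on the answer. It makes at most $q+1$ queries to $(F,H)$. Against $\mathsf{Sim}[\emptyset,\emptyset]$, it performs exactly the experiment in (4). By Claim 11, it accepts $(F,H)$ with probability at least $0.98-5(q+1)\theta$.

This execution is independent of $\sigma$, so adding $H_\sigma$ to the verifier's oracle changes it with probability at most $q2^{-\lambda}$. The expected rejection probability is thus at most $0.03$. By Markov's inequality, item 1 fails with probability at most $0.3$.

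For fixed $G$ and $\sigma$, the oracle circuits of size at most $s$ form a family of $s$-query algorithms for $(F,H)$. Claim 12 supplies their simulators, which have size $s^{O(1)}$ once $G$, $\sigma$, $P$, $\beta$ and $\Lambda$ are hardwired. Hence item 2 fails with probability at most $\sum_{s\ge t}5s^{-3}<0.1$. Some choice of $X$ and $\sigma$ therefore satisfies both items. ∎

### 4.3 Proof of Theorem 7

We choose a sequence $\lambda_1<\lambda_2<\cdots$ of large powers of two, and finite oracles $G_0,G_1,\dots$, starting from $G_0=0$. For $i\ge2$, we take $\lambda_i$ larger than the size of $G_{i-1}$, than $2^{\lambda_{i-1}}$, and than the verifier's time bound at $\lambda_{i-1}$. At level $\lambda_i$, define
$$P(c,w;\rho)=\mathcal P^{G_{i-1}+\mathbf 1_w}(c,w;\rho).$$

The oracle $G_{i-1}+\mathbf 1_w$ and the circuit for $P$ have size at most $t(\lambda_i)$, for a polynomial $t$ that does not depend on $i$. The machine accepts $w$ relative to this oracle, so completeness gives (4) with $G=G_{i-1}$. Let $G_i$ be the oracle provided by Claim 13. Let $\mathcal O$ be the union of the $G_i$, and set $\mathcal I=\{\lambda_1,\lambda_2,\dots\}$ and $\gamma=\zeta/6$.

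**Robustness and acceptance.** At $\lambda_i$, neither the machine nor the verifier queries a level $\lambda_j$ with $j>i$. Items 1 and 2 of Definition 5 follow from (2) and Claim 13.

**Simulation.** Given $s\ge\lambda_1$, let $i$ be the largest index with $\lambda_i\le s$. A circuit of size $s$ cannot write a query of level $\lambda_{i+1}$ or higher, so it sees only $G_i$.

If $s\le2^{\gamma\lambda_i}$, apply Claim 13 with the size bound $\max\{s,t(\lambda_i)\}$. This bound is $s^{O(1)}$ and is at most $2^{\gamma\lambda_i}$, which gives item 4.

Otherwise $\lambda_i=O(\log s)$. The oracle $G_i$ has size $2^{O(\lambda_i+\kappa(\lambda_i))}=2^{O(\log^ks)}$, so the simulator can contain all of it. The two cases together give item 3. ∎

## 5 Impossibility for Deterministic Computations

Fix an integer $e\ge1$ and let $B=\lambda^e$. View a witness as a list $(w_u)$ of $N+1$ strings, one of which is the salt. The deterministic machine $M_{h,B}$ behaves like $M_h$, with two changes.

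1. Instead of guessing $w_u$, it makes the table queries $(u,1),\dots,(u,B)$ and takes the XOR of the answers.
2. It asks each leaf query $B$ times, and accepts if all $LB$ leaf answers are 1.

The machine uses space $S=\Theta(\lambda)$ and makes $Q=(N+1+L)B\le3LB$ oracle calls. In particular, $W=\Theta(QS/B)$.

**Theorem 14.** *Let $\varrho$, $\varepsilon$ and $k$ be as in Theorem 7. Every candidate argument for $M_{h,B}$ with $\kappa=O(\lambda^k)$, $m\le\varrho W+1$ and $q\le B/100$ has an $(\varepsilon/3,k)$-simulatable attack.*

### 5.1 The Construction

We repeat the induction of Section 4.3 with a different choice of $G$ and $P$. Identify an $(N+1)\times B$ array $Y$ of $\lambda$-bit strings with the finite oracle that answers the table queries of level $\lambda=\lambda_i$.

For a witness $w$ and a vector $j=(j_u)\in[B]^{N+1}$, let $Y[w,j]$ be the array obtained from $Y$ by overwriting each entry $(u,j_u)$ so that row $u$ has XOR equal to $w_u$. Define
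$$P_Y\big(c,w;(\rho,j)\big)=\mathcal P^{G_{i-1}+Y[w,j]+\mathbf 1_w}(c;\rho).$$
Since $B$ is a power of two, $j$ can be sampled from coin flips. The circuit for $P_Y$ and the oracle $G_{i-1}+Y$ have size bounded by a fixed polynomial.

### 5.2 Analysis

**Claim 15.** *For some array $Y$, inequality (4) holds with $G=G_{i-1}+Y$ and $P=P_Y$.*

**Proof.** Sample $Y$, $w$ and $j$ uniformly and independently. For every fixed $j$, the array $Y[w,j]$ is uniform, and $w$ is the list of its row XORs. The pair $(Y[w,j],w)$ is therefore independent of $j$.

Run setup, and then run the honest prover and the verifier with the oracle $G_{i-1}+Y[w,j]+\mathbf 1_w$. The machine accepts relative to this oracle, so the verifier accepts with probability at least $0.99$.

This execution is independent of $j$. The verifier thus queries one of the entries $(u,j_u)$ with probability at most $q/B\le0.01$. If it does not, its run is unchanged when $Y$ replaces $Y[w,j]$ in its oracle. Hence (4) holds on average over $Y$, and so for some $Y$. ∎

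**Proof of Theorem 14.** At each level $\lambda_i$, fix $Y$ as in Claim 15 and obtain $G_i$ from Claim 13. Acceptance and simulation follow exactly as in Section 4.3.

For robustness, consider an accepting purported execution. Its table answers, whether correct or not, determine a witness $w$. It uses the answer 1 in all $B$ calls at each leaf address of $w$. By (2), at least $\varepsilon LB\ge\varepsilon Q/3$ of these answers are incorrect. ∎

**Tightness.** The following protocol, adapted from Goldreich, Gur and Rothblum [GGR15], matches Theorem 14 for constant $\varepsilon$. Take any deterministic machine with $S\ge\log T$ whose purported executions all make $Q$ calls, where $B$ divides $Q$.

The prover cuts the execution into segments of $B$ calls and sends the $O(QS/B)$ bits describing their endpoints. The verifier checks the initial and accepting configurations. By exhaustive search, without the oracle, it checks that consecutive endpoints are joined by some purported segment with $B$ calls. It then reruns $O(1/\varepsilon)$ random segments with the true oracle, using $O(B/\varepsilon)$ queries.

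On a false $\varepsilon$-robust input, at least an $\varepsilon$-fraction of the segments fail when rerun. Otherwise, true and purported segments could be joined into an accepting execution with fewer than $\varepsilon Q$ incorrect answers. The protocol thus has constant soundness error without any assumption. Its verifier may be inefficient, which Definition 3 permits.
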